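# How Many Parallel Worlds Does a Counterfactual Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We divide the counterfactual level of the causal hierarchy into an infinite sequence of levels. Level $k$ consists of all joint distributions over $k$ parallel worlds, so that level one holds ordinary experiments and level two holds twin networks. For every semi-Markovian diagram, every choice of finite domains and every $k$, we characterize the counterfactual probabilities that can be computed from level $k$. With large domains, the number of worlds a query needs is the chromatic number of a graph derived from it, and we give a complete identification algorithm. With small domains, subtraction can succeed where coloring fails. We show that $\max(3,2k)$ values per variable rule this out, and that no smaller number does. Finally, we classify the complexity of identifying a counterfactual factor for every number $k$ of worlds and $d$ of values. The problem is polynomial for $k\le2$. For $k\ge3$ it is NP-complete if $d=2$ or $d\ge k+2$, $\Pi_2^p$-complete if $d=k+1$, and PSPACE-complete if $3\le d\le k$.

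**Keywords:** counterfactuals, identification, causal hierarchy, graph coloring

## 1. Introduction

An experiment shows how each subject responds to one treatment. Many questions concern how the same subject would respond to several. A physician may ask, "how many patients are relieved by aspirin, would not be relieved by a placebo, and, left to themselves, take ibuprofen?" This question speaks of three worlds: one for aspirin, one for the placebo, and one in which the patient chooses.

Sometimes more than one world can be seen. A simulator can be restarted from the same random seed. A patient can be treated twice, if the background conditions are stable and the first treatment leaves no trace (Holland, 1986). Each further repetition is costly, and makes such assumptions harder to defend. We would therefore like to know the least number of worlds that must be seen together in order to answer a given question.

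The number of worlds a question mentions is only an upper bound. Shpitser and Pearl (2008) pass from the twin network (Balke and Pearl, 1994) to the parallel worlds graph (Avin et al., 2005) because queries can mention three or more worlds. Yet their running example, which mentions three, is computable from experiments on one. Their algorithm **ID\*** asks whether one world is enough, and their hierarchy places all remaining queries on a single level. We ask what lies inside that level.

The physician's question shows that the answer depends on more than the diagram. Let $X$ be the drug and $Y$ indicate relief, with $X\to Y$ and $X\leftrightarrow Y$. If placebo, aspirin and ibuprofen, numbered $0,1,2$, are the only choices, then

$$P(Y_0=0,Y_1=1,X=2)=P(Y_0=0,Y_1=1)-P(X=0,Y=0,Y_1=1)-P(X=1,Y=1,Y_0=0).$$

Each term on the right involves two worlds. With larger domains, as we will see, three are necessary. A one-world version of this subtraction is familiar from the effect of a binary treatment on the treated (Shpitser and Pearl, 2009). We find the exact domain size at which subtraction stops helping. We also show that, below it, chains of subtractions can simulate any computation that uses polynomial space.

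The closest earlier results concern the case of one world. Correa et al. (2021) extend counterfactual identification to nested queries and arbitrary collections of experiments. Our patterns are their counterfactual factors, and our conflicts are their inconsistencies. Koch and Imai (2025) show that, for an unconfounded treatment, an expected counterfactual loss is identifiable exactly when the loss is additive. This is a precursor of our Theorem 6. Raghavan and Bareinboim (2025, 2026) study identification from counterfactual data, centering on distributions that can be sampled when each mechanism of a unit acts once. Such samples never contain two responses of one variable. Han et al. (2023) study inference over several worlds when the model is known, and Tikka et al. (2019) prove NP-hardness of identification under context-specific independence. To our knowledge, neither the number of worlds a query needs nor its dependence on the domains has been determined before.

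Section 2 sets up the levels. Section 3 gives the general criterion, the threshold and the algorithm. Section 4 treats small domains, and Section 5 concludes. The longer proofs are outlined in the text and given in full in the appendix.

## 2. Notation and Definitions

Let $G$ be an acyclic causal diagram on variables $\mathbf V$, with arrows and bidirected arcs. Each variable has a known finite domain with at least two values. A *model* has independent exogenous variables, one for each bidirected arc and one private to each node. It computes each $W\in\mathbf V$ as a function of the parents $Pa(W)$ and the exogenous variables attached to $W$. We write $Y_{\mathbf x}$ for the value of $Y$ in the world produced by $do(\mathbf x)$. All worlds share their exogenous values. A *query* $\gamma$ is a conjunction of events $Y_{\mathbf x}=y$ with $Y\notin\mathbf X$. We put $[n]=\{0,\dots,n-1\}$.

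**Definition 1 ($k$-identifiability)** *Let $P_*^k$ be the collection of joint distributions of $(\mathbf V_{\mathbf x^1},\dots,\mathbf V_{\mathbf x^k})$, over all choices of $k$ possibly empty interventions. A quantity is $k$-identifiable if any two models for $G$ with the given domains that agree on $P_*^k$ also agree on that quantity.*

Thus $P_*^1$ is the set $P_*$ of all experiments. We call an event $k$-identifiable if its probability is. Choosing later interventions in light of earlier outcomes adds nothing, since the probability of each complete record is still an entry of $P_*^k$.

We describe a unit by its response functions, following Balke and Pearl (1994).

**Definition 2 (pattern)** *A cell is a counterfactual variable $W_{\mathbf p}$ whose subscript assigns values to exactly the parents of $W$. A pattern $\lambda$ assigns values to a set of cells, called its cell set. A table assigns values to all cells.*

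We write $D_c$ for the domain of a cell $c$, and $1_\lambda$ for the indicator of the tables that extend $\lambda$. A model induces a distribution on tables, and the table determines every counterfactual.

Two cells are *linked* if they belong to the same variable, or to variables joined by a bidirected arc. Links divide any set of cells into connected parts, its *C-components*. Different C-components depend on disjoint exogenous variables, so

$$P(\lambda)=\prod_S P(\lambda|_S),\tag{1}$$

where $S$ ranges over the C-components of the cell set of $\lambda$.

**Definition 3 (conflict graph)** *View an event $W_{\mathbf p}=w$ as an assignment to $Pa(W)\cup\{W\}$. Two events conflict if they give different values to some variable. The conflict graph of a pattern joins two of its events if they conflict and lie in the same C-component. The pattern is $k$-colorable if this graph is.*

Events on distinct cells of one variable always conflict. A restriction of a $k$-colorable pattern is $k$-colorable.

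**Lemma 4** *Every complete outcome of $k$ worlds is either impossible or a $k$-colorable pattern. Every $k$-colorable pattern is $k$-identifiable.*

**Proof** A set of events without conflicts concerns distinct variables $\mathbf A$ and agrees with one assignment $\mathbf v$. By induction along the arrows, it holds exactly when $\mathbf A$ takes its values from $\mathbf v$ in the world that fixes all other variables according to $\mathbf v$. Conversely, every complete outcome of one world is such a set, which gives the first claim. For a $k$-colorable pattern, each factor in (1) is the probability of $k$ such sets, and so is an entry of $P_*^k$. ■

To expand a query into patterns, create a *node* for each world mentioned in $\gamma$ and each variable not fixed in that world. A node has one input for each parent, which is either a constant or another node. Keep only the nodes to which $\gamma$ assigns values, and their ancestors. Given a table, we evaluate the nodes in topological order. Each node *reads* the cell selected by its inputs, and takes that cell's value.

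**Definition 5 (trace)** *A trace of $\gamma$ is the restriction of a table satisfying $\gamma$ to the cells that are read.*

All tables extending a trace are evaluated in the same way. Distinct traces are therefore disjoint events, and

$$1_\gamma=\sum_{\lambda\text{ a trace of }\gamma}1_\lambda.\tag{2}$$

## 3. Identification from $k$ Worlds

By (2) and Lemma 4, a query is $k$-identifiable if all its traces are $k$-colorable. The example in the introduction shows that we must also allow differences of colorable patterns. Our first result is that nothing further is ever needed.

For a cell $c$ and value $a$, let $e_{c,a}$ be the indicator of $c=a$ minus $1/|D_c|$. For fixed $c$, the only linear relation among these functions is

$$\sum_{a\in D_c}e_{c,a}=0.\tag{3}$$

Put $e_\lambda=\prod_c e_{c,\lambda(c)}$. Let $H_T$ be the span of the $e_\lambda$ with cell set $T$. These spaces are orthogonal under the uniform distribution on tables, and every function of the table is uniquely a sum $\phi=\sum_T\phi_T$ with $\phi_T\in H_T$ (Hoeffding, 1948).

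Let $K_T\subseteq H_T$ be the span of those $e_\lambda$ for which $\lambda$ is $k$-colorable. Colorability is decided separately in each C-component $S$ of $T$, so $K_T=\bigotimes_S K_S$.

**Theorem 6 (span criterion)** *For any real function $\phi$ of the table, the following are equivalent.*

1. *The expectation of $\phi$ is $k$-identifiable.*
2. *$\phi$ is a linear combination of indicators of $k$-colorable patterns.*
3. *$\phi_T\in K_T$ for every $T$.*

*When they fail, this is witnessed by two models in which every table has positive probability.*

**Proof outline** If condition 3 fails, there is a perturbation of the distribution on tables that $\phi$ detects and no colorable pattern detects. We realize it by passing random signs along a spanning tree of bidirected arcs. The construction develops the parity models of Shpitser and Pearl (2008), and is related to the perturbations of the uniform distribution used by Evans (2018). ■

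For a single pattern, only one of the tests in condition 3 matters.

**Corollary 7** *A pattern $\lambda$ with cell set $T$ is $k$-identifiable if and only if $e_\lambda\in K_T$.*

**Proof** Expanding a product gives

$$1_\lambda=\sum_{T'\subseteq T}e_{\lambda|_{T'}}\prod_{c\in T\setminus T'}|D_c|^{-1}.\tag{4}$$

So the condition is necessary. For sufficiency, fix $T'\subseteq T$. In each coordinate $c\in T\setminus T'$, apply a linear functional taking $e_{c,\lambda(c)}$ to $1$. This maps $K_T$ into $K_{T'}$, and $e_\lambda$ to $e_{\lambda|_{T'}}$. ■

**Lemma 8** *For every graph $\Gamma$ and every $d\ge2$, there are a diagram with $d$-valued variables and a pattern that is $k$-identifiable exactly when $\Gamma$ is $k$-colorable.*

**Proof** Take a variable $Y^v$ for each vertex $v$, and join these variables in a bidirected path. For each edge $uv$, add a common parent of $Y^u$ and $Y^v$. Choose one cell of each $Y^v$ so that every edge variable has value $0$ in the subscript at one end and $1$ at the other. Every pattern on this cell set $T$ has conflict graph $\Gamma$. Hence $K_T=H_T$ if $\Gamma$ is $k$-colorable, and $K_T=0$ otherwise. ■

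Complete graphs show that every level is strictly more informative than the one below, even for binary variables.

We now ask when subtraction can be dispensed with. A query may mention any number of worlds, and its traces may use every value of every variable, so terms in (2) have many opportunities to cancel. Nevertheless the answer depends only on $k$.

**Theorem 9 (threshold)** *Suppose every variable has at least $\max(3,2k)$ values. Then $\gamma$ is $k$-identifiable if and only if every trace of $\gamma$ is $k$-colorable. For no $k$ can the bound be lowered.*

**Proof outline** We first show that a trace of an identifiable query has at most $k$ cells of any variable. This limits the values a cell can take among traces with the same cell set. We then find a spare value for each cell of an uncolorable trace. Taking differences between actual and spare values isolates that trace and annihilates all colorable patterns. ■

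If the domains are also at least as large as the number of worlds mentioned, one trace is the hardest to color. It is the one in which unspecified values are all new and distinct. The algorithm in Fig. 1 constructs this trace symbolically.

> function **ID**$^k(G,\gamma)$
>
> INPUT: a diagram $G$ and a query $\gamma$.
>
> OUTPUT: an expression for $P(\gamma)$ in terms of $P_*^k$, or **FAIL**.
>
> 1. Form the nodes of $\gamma$. Label each constant input by its value.
> 2. For each variable $W$, in topological order, merge the nodes of $W$ whose inputs have identical labels. If $\gamma$ assigns two different values to a resulting node, return $0$. Label each resulting node by its assigned value, or by a new symbol if it has none.
> 3. Let $\lambda^*$ contain, for each resulting node, the formal event $W_{\text{input labels}}=\text{label}$.
> 4. Treating distinct labels as distinct values, find a $k$-coloring of the conflict graph of $\lambda^*$. If there is none, **FAIL**.
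> 5. Return $\sum\prod_S P(\lambda^*|_S)$, where the sum is over values of the symbols and $S$ ranges over C-components. In each factor, use one world for each color.

*Figure 1: Identification from $k$ worlds.*

Lines 1 and 2 perform the merging that Shpitser and Pearl (2008) use to build counterfactual graphs. Line 3 records what each remaining node reads and reports. Line 4 distributes these events among the worlds. Line 5 turns each color class of each C-component into an experiment, as in Lemma 4.

For an example, take $X\to M\to Y$ with $X\leftrightarrow Y$, and the three-world query $Y_{X=0}=y,\ Y_{X=1}=y',\ X=2$. The two nodes of $M$ receive symbols $\alpha$ and $\beta$. Each of the two C-components has a single conflict, and **ID**$^2$ returns

$$\sum_{\alpha,\beta}P(M_{X=0}=\alpha,\,M_{X=1}=\beta)\;P(X_{M=\alpha}=2,\,Y_{M=\alpha}=y,\,Y_{M=\beta}=y').$$

If we add the arrow $X\to Y$, the second C-component becomes a triangle, and **ID**$^2$ fails.

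**Theorem 10 (soundness and completeness)** *Any expression returned by **ID**$^k$ equals $P(\gamma)$. If $\gamma$ mentions $m$ worlds, every variable has at least $\max(3,2k,m)$ values, and **ID**$^k$ fails, then $\gamma$ is not $k$-identifiable.*

With large domains, then, the number of worlds a consistent query needs is the chromatic number of the conflict graph of $\lambda^*$. The obstruction to using one world is an edge, which is the conflict sought by **ID\***. The obstruction to using twin networks is an odd cycle, and can also be found in polynomial time.

## 4. Identification with Few Values

In this section every variable has exactly $d$ values, and we concentrate on patterns, the factors from which all queries are built. Fix a cell set $T$. For a cell $c\in T$ of a variable $W$, let $M_c$ be the set of values that $W$ takes in the subscripts of the C-component of $c$. If $|M_c|>k$, those subscripts produce a clique of size $k+1$, and $K_T=0$.

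Relation (3) lets us exchange one value of a cell for all the others. In three ranges of $d$, its consequences can be stated in terms of coloring.

**Theorem 11** *Let $\lambda$ be a pattern with cell set $T$.*

*(a) If $d=2$, then $\lambda$ is $k$-identifiable if and only if each C-component of $T$ can be split into $k$ classes, within each of which the subscripts never disagree.*

*(b) If $d=k+1$, call $c$ exposed when $M_c=D_c\setminus\{\lambda(c)\}$. Then $\lambda$ is $k$-identifiable if and only if every pattern obtained from it by giving each exposed cell $c$ a value in $M_c$ is $k$-colorable.*

*(c) If $d\ge k+2$, then $\lambda$ is $k$-identifiable if and only if it is $k$-colorable.*

Part (a) tells us at which level the hierarchy of a binary diagram ends.

**Corollary 12** *Let all variables be binary. Every query is $k$-identifiable if and only if, for each C-component of $G$, there are $k$ assignments to $\mathbf V$ that together display every parent configuration of every variable in that component.*

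**Proof** Every query is $k$-identifiable exactly when every table is. Apply Theorem 11(a) to the set of all cells, and extend the subscripts in each class to one assignment. ■

Such families of assignments are known as covering arrays. Suppose there are $n\ge2$ unconfounded treatments and one outcome for each pair of them, with the outcomes forming a C-component. Then we need $k$ binary rows in which every pair of the $n$ columns displays all four configurations. These exist exactly when $k\geq 4$ and $n\le\binom{k-1}{\lceil k/2\rceil}$ (Kleitman and Spencer, 1973). So about $\log_2 n$ worlds determine every counterfactual.

Theorem 11 omits the range $3\le d\le k$. Here an exchange at one cell can make an exchange at a second cell useful, which in turn can call for a new exchange at the first.

**Theorem 13 (complexity)** *Fix $k$ and $d$. Given a diagram and a pattern, deciding whether the pattern is $k$-identifiable takes polynomial time if $k\le2$. If $k\ge3$, its complexity is as follows.*

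| $d=2$ | $3\le d\le k$ | $d=k+1$ | $d\ge k+2$ |
|---|---|---|---|
| NP-complete | PSPACE-complete | $\Pi_2^p$-complete | NP-complete |

*For arbitrary queries and arbitrary explicitly listed domains, the problem is in PSPACE.*

**Proof outline** Take $d=3$, and $n$ cells whose values form a string. Let $x,x'$ be binary strings that differ in one position. If the string with a $2$ in that position is colorable, (3) gives $e_x\equiv-e_{x'}$ modulo $K_T$. We design the conflict graph so that these strings describe the edges of an exponentially large graph, and so that just one binary string $t$ is colorable. A binary string is then identifiable exactly when a path leads from it to $t$. Linear relations between successive configurations play a similar role in Kitaev's history states (Kitaev et al., 2002). ■

Hedges and conflicts are short, easily checked witnesses of non-identifiability. Unless NP = PSPACE, no complete system of such witnesses exists for three worlds and three values, either for identifiability or for its failure.

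## 5. Conclusions

Counterfactuals form a strict hierarchy, graded by the number of worlds that must be seen together. We have characterized each level for all finite domains. For large domains the characterization is graph coloring, and the known test for identification from experiments is the case of one color. We found the exact domain size beyond which a query can be judged one trace at a time, and classified the complexity of identifying patterns for all $k$ and $d$.

Two matters remain. Our complexity classification is for patterns. For general queries it gives PSPACE-completeness when $3\le d\le k$, and only bounds otherwise. Also, our results cover $P(\gamma\mid\delta)$ when $\delta$ is possible and $k$-identifiable, since the question then reduces to $\gamma\wedge\delta$. We have not treated conditioning on evidence that is itself unidentifiable.

## Appendix A.

We begin with the models that witness non-identifiability. Densities and inner products are taken with respect to the uniform distribution.

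**Lemma 14** *Let $S$ be a nonempty connected set of cells, $\mathbf A$ the set of their variables, and $g\in H_S$. For all small $t\ge0$, there are mechanisms for $\mathbf A$ under which the cells of $\mathbf A$ have joint density $1+tg$. They use only private exogenous variables and arcs within $\mathbf A$.*

**Proof** Write $g=\sum_j\prod_{W\in\mathbf A}h_{jW}$, where $h_{jW}$ is a function of the cells of $W$ with mean zero. Choose a spanning tree of bidirected arcs on $\mathbf A$. Let each tree arc $\alpha$ carry independent fair signs $\sigma_{\alpha j}$, one for each $j$. Given the signs, $W$ uses its private variable to draw all its cells from the density

$$1+\varepsilon\sum_j h_{jW}\prod_{\alpha\ni W}\sigma_{\alpha j},$$

and outputs the cell selected by its parents. This is a positive density for small $\varepsilon$.

Multiply these densities and average over the signs. In each term of the product, every variable selects either the constant $1$ or an index $j$. The term averages to zero unless both ends of every tree arc make the same selection. Since the tree is connected, what remains is $1+\varepsilon^{|\mathbf A|}g$. ■

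**Proof of Theorem 6** By (4), $1_\lambda$ is a combination of the functions $e_\mu$ for restrictions $\mu$ of $\lambda$. Likewise $e_\lambda$ is a combination of the $1_\mu$. Restrictions preserve colorability, so the indicators of $k$-colorable patterns span $\bigoplus_TK_T$. Thus conditions 2 and 3 are equivalent. They imply condition 1 by Lemma 4.

Suppose $\phi_T\notin K_T$, and let $S_1,\dots,S_r$ be the C-components of $T$. Extend an orthonormal basis of each $K_{S_i}$ to one of $H_{S_i}$, and expand $\phi_T$ in the product basis. We obtain $g_i\in H_{S_i}$ with $\langle\phi,\prod_i g_i\rangle\ne0$, where, after renumbering, $g_1\perp K_{S_1}$.

The sets $S_i$ involve disjoint sets of variables. By Lemma 14, for all small $t_i\ge0$ there is a model whose table has the positive density $\prod_i(1+t_ig_i)$. Compare it with the model in which $t_1$ is replaced by $0$. The difference of the densities is

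$$\delta_t=t_1g_1\prod_{i>1}(1+t_ig_i).$$

Each term of its expansion lies in some $H_{T'}$, where $T'$ has $S_1$ as a C-component, and is orthogonal to $K_{T'}$. So $\delta_t$ is orthogonal to the indicator of every $k$-colorable pattern. By Lemma 4, the models agree on $P_*^k$. But $\langle\phi,\delta_t\rangle$ is a polynomial with a nonzero coefficient on $t_1\cdots t_r$. It is therefore nonzero for some small positive $t_1,\dots,t_r$. ■

Next we develop the differences used for the threshold. Let $\lambda$ have cell set $T$, and choose a *spare value* $s_c\ne\lambda(c)$ for each $c\in T$. Define a linear functional $\Delta$ on functions of the table as follows. First average over all cells outside $T$. Then, for each $c\in T$, subtract the result of substituting $s_c$ from the result of substituting $\lambda(c)$.

Say that a pattern $\mu$ *survives* if its cell set contains $T$ and $\mu(c)\in\{\lambda(c),s_c\}$ for all $c\in T$. Then $\Delta1_\lambda=1$, and $\Delta1_\mu=0$ unless $\mu$ survives.

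**Lemma 15** *Changing the value of a cell $c$ to a value outside $M_c$ removes no edge from the conflict graph. Hence, if $\lambda$ is not $k$-colorable and $s_c\notin M_c$ for all $c$, no $k$-colorable pattern survives.*

**Proof** Cells whose subscripts disagree conflict whatever their values. This includes distinct cells of one variable. Any other edge that depends on the value of $c$ joins it to a cell whose subscript mentions the variable of $c$. A value outside $M_c$ conflicts with all such cells in the C-component. ■

Now suppose that $\lambda$ is a trace. Order the nodes by a topological order of their variables, breaking ties in any way. For $c\in T$, let $\nu_c$ be the first node that reads $c$ under $\lambda$. Let $N_c$ be the set of values given to $c$ by those traces with cell set $T$ that agree with $\lambda$ on the values of all nodes before $\nu_c$. In all these traces $\nu_c$ reads $c$. Note that $\lambda(c)\in N_c$.

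**Lemma 16** *(a) Every trace $\mu\ne\lambda$ with cell set $T$ has a cell $c$ with $\mu(c)\in N_c\setminus\{\lambda(c)\}$.*

*(b) Either $|N_c|=1$, or some child of the variable of $c$ has at least $|N_c|$ cells in $T$.*

**Proof** (a) The first node on which the two traces differ reads the same cell $c$ in both. No earlier node reads $c$, so this node is $\nu_c$.

(b) If $\gamma$ assigns a value to $\nu_c$, then $|N_c|=1$. Otherwise $\nu_c$ is an input to a node of some variable $Z$. Every value in $N_c$ then occurs in the subscript of a cell of $Z$ in $T$. ■

**Proof of Theorem 9** Sufficiency follows from (2) and Lemma 4. For necessity, suppose $\gamma$ is $k$-identifiable. By Theorem 6, a functional that vanishes on indicators of $k$-colorable patterns vanishes on $1_\gamma$.

*Step 1: no trace has more than $k$ cells of one variable.* Otherwise, let $W$ be the last variable in topological order for which some trace does. Fix values for all cells of earlier variables, in agreement with such a trace. The traces that agree with these values all have the same cells of earlier variables. They also have the same cells of $W$, more than $k$ in number. Among them choose $\lambda$ with maximal cell set $T$.

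Let $c\in T$ belong to $W$ or a later variable. By Lemma 16(b) and the choice of $W$, we have $|N_c|\le k$, so we can pick $s_c\notin N_c$. Let $\Delta'$ substitute the fixed values for the cells of earlier variables, and act like $\Delta$ on the remaining cells.

A $k$-colorable pattern has at most $k$ cells of $W$, so $\Delta'$ annihilates its indicator. It also annihilates the traces that disagree with the fixed values, and those whose cell sets do not contain $T$. The remaining traces have cell set $T$ by maximality, and Lemma 16(a) eliminates all but $\lambda$. Thus $\Delta'1_\gamma=1$, a contradiction.

From now on, Lemma 16(b) gives $|N_c|\le k$ for every trace and every cell.

*Step 2: a better bound for one cell.* Let $\lambda$ be a trace with cell set $T$, and let $c\in T$ belong to $W$. Place the nodes that read $c$ under $\lambda$, its *readers*, last among the nodes of $W$. We claim that then $|N_c|\le\max(1,k-1)$.

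Suppose instead that $|N_c|=k\ge2$. The traces defining $N_c$ have the same readers of $c$, and agree on all other nodes of $W$. No reader is assigned a value by $\gamma$, since $|N_c|>1$. Call a variable $Z$ *affected* if one of its nodes has a reader as an input. At least one variable is affected.

For affected $Z$, let $O_Z$ be the set of values of $W$ received by those nodes of $Z$ that have no reader as an input. It is the same in all traces defining $N_c$. For each $a\in N_c$, the values of $W$ in the subscripts of the cells of $Z$ in $T$ form the set $O_Z\cup\{a\}$. This set does not depend on $a$, and $|N_c|\ge2$, so $N_c\subseteq O_Z$. Step 1 now gives $O_Z=N_c$.

Choose a value $f\notin N_c$ and a table extending $\lambda$. Set $c$ to $f$. For each affected $Z$, overwrite every cell having $W=f$ in its subscript by the value of the corresponding cell having $W=\lambda(c)$. Nodes of $Z$ fed by a reader now read a copy of their old cell. The other nodes of $Z$ receive values in $O_Z$, and so read untouched cells. By induction, every node except the readers keeps its value. The new table therefore satisfies $\gamma$. Its trace has at least $k+1$ cells of each affected variable, contradicting Step 1.

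*Step 3: every trace is $k$-colorable.* Otherwise let $T$ be maximal among the cell sets of traces that are not. We will choose a trace $\lambda$ with cell set $T$, and spare values $s_c\notin N_c$, so that no $k$-colorable pattern survives. A surviving trace is then uncolorable, has cell set $T$ by maximality, and equals $\lambda$ by Lemma 16(a). Hence $\Delta1_\gamma=1$, a contradiction. There are two cases.

Suppose some trace $\lambda$ with cell set $T$ has a cell $c$ for which $M_c\setminus\{\lambda(c)\}$ contains a set $M$ of $k$ values. Order the nodes as in Step 2. Then

$$|N_c\cup M|\le k+\max(1,k-1)<\max(3,2k),$$

so we can choose $s_c\notin N_c\cup M$. For every other cell $c'$, choose any $s_{c'}\notin N_{c'}$. In a surviving pattern, $c$ has a value outside $M$. Together with $k$ cells of its C-component whose subscripts mention the values in $M$, it forms a clique of size $k+1$.

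If there is no such trace, take any uncolorable trace $\lambda$ with cell set $T$. For each $c$, either $|M_c|\le k-1$, or $|M_c|=k$ and $N_c\subseteq M_c$. In both cases $|N_c\cup M_c|\le2k-1$. Choose $s_c$ outside this union, and apply Lemma 15.

*Sharpness.* For $k=1$, take binary variables with $X\to Y$ and $X\leftrightarrow Y$. The pattern $Y_0=y,\ X=1$ has a conflict, but its probability is $P(Y_0=y)-P(X=0,Y=y)$.

For $k\ge2$, give every variable $2k-1$ values. Split the domain of $X$ into a set $A$ of size $k$ and a set $B$ of size $k-1$. Give $X$ children $Z$ and $Y^a$ for $a\in A$, and let $X\leftrightarrow Z$ be the only bidirected arc. Let $\pi$ be the pattern

$$Z_a=0,\qquad Y^a_a=1,\qquad Y^a_b=0\qquad(a\in A,\ b\in B).$$

Let $\gamma$ add to $\pi$ the events $Y^a=0$, for $a\in A$, in the world without intervention. Given $\pi$, these events say exactly that $X\in B$. The traces are $\pi\wedge(X=b)$ for $b\in B$, and each has a clique of size $k+1$. Yet

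$$1_\gamma=1_\pi-\sum_{a\in A}1_{\pi\wedge(X=a)},$$

and all patterns on the right are $k$-colorable. ■

**Proof of Theorem 10** Suppose a table satisfies $\gamma$. By induction along line 2, merged nodes take equal values, and a node labeled by a value takes that value. This justifies returning $0$. It also shows that the table satisfies $\lambda^*$ under some substitution of values for symbols.

Conversely, suppose a table satisfies $\lambda^*$ under a substitution. By induction, every node takes the substituted value of its label. So $\gamma$ holds, and the substitution is unique. Thus $P(\gamma)$ is the sum of the probabilities of $\lambda^*$ over all substitutions. Each term factors over C-components, and a color class within a C-component remains free of conflicts after substitution. This proves soundness.

Each variable has at most one label for each world. With at least $m$ values, we can therefore substitute for the symbols so that distinct labels of a variable remain distinct. The result is a trace with the same conflict graph as $\lambda^*$. If line 4 fails, Theorem 9 applies. ■

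**Proof of Theorem 11** (a) By (3), $e_{c,0}=-e_{c,1}$, so $H_T$ has dimension one. By Corollary 7, $\lambda$ is $k$-identifiable exactly when some pattern on $T$ is $k$-colorable. A coloring of any such pattern gives the required classes. Conversely, the subscripts in a class agree with one assignment $\mathbf v$. Giving each cell of the class its value from $\mathbf v$ leaves the class without conflicts.

In (b) and (c), if some $|M_c|>k$, then no pattern on $T$ is $k$-colorable and both sides of the equivalence are false. So assume $|M_c|\le k$ for all $c$.

(b) Choose a set $B_c\supseteq M_c$ of $k$ values that contains $\lambda(c)$ unless $c$ is exposed. The $e_\mu$ with $\mu\in\prod_cB_c$ form a basis of $H_T$. By Lemma 15, replacing the one value outside $B_c$ by a value inside it preserves colorability. So (3) shows that $K_T$ is spanned by the colorable members of this basis. Up to sign, $e_\lambda$ is the sum of the basis vectors of the patterns described in (b). It lies in $K_T$ exactly when all those patterns are colorable.

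(c) If $\lambda$ is not $k$-colorable, choose $s_c\notin M_c\cup\{\lambda(c)\}$, and apply Lemma 15 and Theorem 6. The converse is Lemma 4. ■

For the lower bounds we need to prescribe which patterns are colorable. The coloring gadgets in the next proof are of a standard kind.

**Lemma 17** *Fix $k\ge3$ and $d\ge2$, and let $q=\min(d,k)$. Let $\mathcal R=\{\rho\in[q]^n:\exists y\,F(\rho,y)\}$, where $F$ is a Boolean circuit whose inputs are bits $y$ and tests $\rho_i=a$. In polynomial time we can construct a diagram with $d$-valued variables, and a cell set $T$ containing cells $c_1,\dots,c_n$, such that a pattern on $T$ is $k$-colorable exactly when its values on $c_1,\dots,c_n$ form a string in $\mathcal R$.*

**Proof** We first build a graph $\Gamma$. It has a clique $z_0,\dots,z_{k-1}$, and we name the colors so that $z_a$ has color $a$. Edges to this clique can restrict any vertex to any list of colors.

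To forbid a pair of vertices $(u,w)$ from having colors $(a,b)$, choose colors $a=b_0,b_1,\dots,b_r=b$, with $r\in\{2,3\}$, such that any three consecutive ones are distinct. Join $u$ to $w$ by a path through new vertices $p_1,\dots,p_r$, where $p_j$ has list $\{b_{j-1},b_j\}$. If $u$ has color $a$, each $p_j$ is forced to $b_j$, which excludes exactly $b$ at $w$. Otherwise, give $p_j$ color $b_{j-1}$ for $j<r$. Both colors remain available for $p_r$, so $w$ is unrestricted.

To forbid colors $(a_0,a_1,a_2)$ on $(u_0,u_1,u_2)$, add a vertex $w$ with list $\{0,1,2\}$, and forbid $(a_j,j)$ on $(u_j,w)$ for each $j$.

Now take vertices $v_1,\dots,v_n$ with list $[q]$. We may assume that the gates of $F$ have at most two inputs. Add a vertex with list $\{0,1\}$ for each input and gate. Forbid all incorrect evaluations of tests and gates, and restrict the output to color $1$. The colorings of $\Gamma$ induce exactly the strings of $\mathcal R$ on $v_1,\dots,v_n$.

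Apply the construction of Lemma 8 to $\Gamma$, and let $c_i$ be the chosen cell of $Y^{v_i}$. For each $a<q$, make every $Y^{v_i}$ a parent of $Y^{z_a}$, with value $a$ in the subscript of the chosen cell. The diagram remains acyclic.

Suppose the $c_i$ have values $\rho_i$. The conflict graph is then $\Gamma$ together with the edges $v_iz_a$ for all $a<q$ with $a\ne\rho_i$. These edges leave $v_i$ only the color $\rho_i$, or no color if $\rho_i\ge q$. So the graph is $k$-colorable exactly when $\rho\in\mathcal R$. ■

For a string $\rho$, write $e_\rho=\prod_ie_{c_i,\rho_i}$. In Lemma 17 the values of the other cells do not affect colorability. So, by Corollary 7, a pattern on $T$ with values $s$ on $c_1,\dots,c_n$ is $k$-identifiable if and only if

$$e_s\in\operatorname{span}\{e_\rho:\rho\in\mathcal R\}.\tag{5}$$

**Proof of Theorem 13** *Membership in PSPACE.* Let $\gamma$ have $N$ nodes. By (2) and (4), $(1_\gamma)_T=0$ when $|T|>N$. We enumerate the remaining sets $T$. For each, form the matrix whose columns list the values of the $e_\mu$, for $k$-colorable $\mu$ with cell set $T$. We test whether appending the column $(1_\gamma)_T$ raises its rank.

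The matrix has at most exponential size. Its entries are rationals with a common denominator of polynomial length. They can be computed in polynomial space by enumerating colorings and values of nodes. Rank is computable by uniform circuits of polylogarithmic depth (Mulmuley, 1987), and hence in space polylogarithmic in the size of the matrix (Borodin, 1977). Recomputing entries as needed gives a polynomial space algorithm.

*The case $k\le2$.* Except when $k=2$ and $d=3$, Theorem 11(a) or (c) reduces the problem to coloring with at most two colors. In the remaining case, use Theorem 11(b). An exposed cell $c$ has $M_c=\{a,a'\}$. Within its C-component, all cells whose subscripts mention $a$ conflict with all that mention $a'$, so these two groups receive opposite colors. The value chosen for $c$ determines which group it must join.

Colorability is therefore a system of linear equations modulo $2$, in the colors and one choice bit for each exposed cell. The solvable choices form an affine subspace or the empty set. It suffices to test the zero vector and the unit vectors.

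Assume now that $k\ge3$.

*The cases $d=2$ and $d\ge k+2$.* Theorem 11 gives membership in NP. Lemma 8 gives a reduction from graph $k$-colorability, which is NP-complete (Garey and Johnson, 1979).

*The case $d=k+1$.* Theorem 11(b) gives membership in $\Pi_2^p$. Deciding a Boolean sentence $\forall x\,\exists y\,F(x,y)$ is $\Pi_2^p$-complete (Stockmeyer, 1976). Apply Lemma 17 with

$$\mathcal R=\{\rho\in[k]^n:\exists y\,F(\rho\bmod2,\,y)\},\qquad s=(k,\dots,k).$$

By (3), $e_s=(-1)^n\sum_{\rho\in[k]^n}e_\rho$, and the summands are linearly independent. So (5) holds exactly when $\mathcal R=[k]^n$, that is, when the sentence is true.

*The case $3\le d\le k$.* Given a 3-CNF formula and two satisfying assignments $s,t\in\{0,1\}^n$, it is PSPACE-complete to decide whether $s$ can be changed into $t$ one bit at a time through satisfying assignments (Gopalan et al., 2009). Let $\mathcal R\subseteq[d]^n$ consist of:

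- the string $t$;
- all strings with an entry greater than $2$;
- all strings with one entry $2$ and the others binary, such that both ways of replacing the $2$ by a bit satisfy the formula.

A circuit of polynomial size recognizes $\mathcal R$, so Lemma 17 applies.

If $x,x'$ are satisfying assignments that differ in one position, relation (3) at that position puts $e_x+e_{x'}$ in the span in (5). That span contains $e_t$. So a path from $s$ to $t$ implies (5).

Conversely, let $C$ be the set of assignments reachable from $s$, and suppose $t\notin C$. For binary $x$, let $\Delta_x$ take the difference between the values $x_i$ and $2$ in each coordinate, so that

$$\Delta_xe_\rho=\prod_i\bigl(1_{\rho_i=x_i}-1_{\rho_i=2}\bigr).$$

Put $L=\sum_{x\in C}(-1)^{x_1+\dots+x_n}\Delta_x$. Then $Le_s=\pm1$ and $Le_t=0$. Also $Le_\rho=0$ if $\rho$ has an entry greater than $2$. For a string of the third kind, only its two binary replacements can contribute. They are both in $C$ or both outside it, and they have opposite parity, so again $Le_\rho=0$. Thus $L$ vanishes on the span in (5) but not on $e_s$, and (5) fails. ■
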